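\documentclass[onecolumn,conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Optimal Bit Length and Energy Complexity of Stochastic Computing-based Neural Networks, and Their Separation from Binary Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic computing-based neural networks (SCNNs) and binary neural networks (BNNs) replace multipliers by single logic gates, which makes them attractive for low-power hardware. Wang et al.\ showed that such networks are universal approximators with probability 1, gave a sufficient bit-stream length, and argued that the two types have the same energy complexity. Their results leave open what a prescribed accuracy actually costs.

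In this paper we determine that cost, up to constant factors, for one hidden layer. For $s$-H\"older functions of $n$ variables ($0<s\le1$), uniform error $\epsilon$ and failure probability $\delta$, the optimal bit length of an SCNN is $\Theta(\epsilon^{-2/s}\log(1/\delta))$ for every sigmoidal activation. For the usual sigmoids, with pre-scaled biases in $[-1/2,1/2]$, the optimal energy is $\Theta(\epsilon^{-(n+2)/s}\log(1/(\epsilon\delta)))$, and one network attains both optima. For $n\ge2$ the optimal energy of a BNN is $\Theta(\epsilon^{-n/s})$. At equal accuracy, the two types are therefore not equivalent.
\end{abstract}

\section{Introduction}
On an embedded device, the size of a usable neural network is limited by the energy of its arithmetic. Two well-known designs reduce each multiplication to XNOR operations. A binary neural network (BNN) \cite{bc} restricts its weights to $\pm1$. A stochastic computing-based neural network (SCNN) keeps real parameters but represents each of them by a stream of $M$ random bits \cite{gaines}.

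Wang et al.\ \cite{wang} studied the approximation power of both designs. Their main theorem says that an SCNN with one hidden layer approximates any continuous function almost surely as $M\to\infty$. For $n$ inputs, $N$ neurons, error $\epsilon$ and failure probability $\delta$, they give the sufficient condition
\begin{equation}\label{eq:old}
M>\frac{(n+1)^2N^2}{\epsilon^2\delta},
\end{equation}
with no bound on $N$. They transfer the result to BNNs by regrouping bits, and conclude that the two designs have the same energy complexity.

Three questions remain. Must the streams grow with the square of the width? What is the least energy that achieves a given accuracy? Is that least energy the same for SCNNs and BNNs?

We answer these questions. Let $\omega(f,r)$ be the modulus of continuity of $f$. Our first result (Theorem~\ref{thm:up}) is that every continuous $f$ is approximated within $O(\omega(f,r))$, at all inputs simultaneously and with probability $1-\delta$, by an SCNN with
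\[
M=\big\lceil r^{-2}\log(1/\delta)\big\rceil,\qquad MN=O\big(r^{-n-2}\log(1/(r\delta))\big).
\]
For Lipschitz functions this removes the factor $N^2$ from \eqref{eq:old} and replaces $1/\delta$ by $\log(1/\delta)$. The construction does not start from a conventional network. It is built from the exact expected responses of stochastic neurons, so that the systematic error of short streams cancels.

Our second result (Theorem~\ref{thm:low}) is that both bounds are optimal, logarithms included, even with unbounded gains and output weights. Our third (Theorems~\ref{thm:bnn} and~\ref{thm:energy}) is that, for $n\ge2$, the optimal energy of a BNN has order $r^{-n}$. Independent random streams thus cost an extra factor of order $r^{-2}\log(1/(r\delta))$.

\section{Background and Related Work}
\subsection{Stochastic Computing and SCNNs}
In bipolar format, a number $v\in[-1,1]$ is a stream of independent signs with mean $v$, and an XNOR gate multiplies two streams. It is classical that one stream needs about $\epsilon^{-2}$ bits for accuracy $\epsilon$, and deterministic streams have been proposed for this reason \cite{jenson}. Our lower bound on $M$ alone is this classical obstruction. The new points are that it is attained by a whole network, and that $MN$ can be determined as well. The closest earlier result known to us is \eqref{eq:old}. For a different source of randomness, edge dropout, Yao \cite{yao} gives upper and lower bounds for uniform approximation with prescribed confidence.

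\subsection{Binary Neural Networks}
Yayla et al.\ \cite{yayla} represent any function of $m$ input bits by one hidden layer of $2^m$ binary neurons. They also show that one hidden layer is not universal on unencoded real inputs. Deep quantized networks are treated by Ding et al.\ \cite{ding} and by G\"unt\"urk and Li \cite{gl}, whose one-bit quadratic networks use $O(\epsilon^{-2n/s})$ parameters for integer smoothness $s$. Description lengths of optimal order are known for deeper networks with multi-bit parameters \cite{cheng,nagler}. Our BNN reaches the optimal order with one hidden layer of one-bit weights. It stores a row of a table in each neuron, in the spirit of Lupanov's threshold circuits \cite{lupanov}.

\subsection{Rates of Universal Approximation}
Cybenko's theorem \cite{cybenko} has many quantitative forms for noise-free networks \cite{barron,petrushev,msx}. For Heaviside and ReLU networks, \cite{msx} gives the uniform rate $N^{-s/n}$ and records the lower bound $(N\log N)^{-s/n}$. Our lower bound concerns $MN$ and relies on the noise, so it does not close that gap.

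We borrow several ideas. Ridge representations with an $L^2$ bound on the density appear in \cite{petrushev,msx}. Reducing the number of neurons by repeated partial coloring is the method of Matou\v{s}ek \cite{matousek} and Siegel \cite{siegel}. The second-moment bound for a mixture of perturbed laws comes from hypothesis testing \cite{ingster}.

\section{The Networks of Interest}
Let $I_n=[0,1]^n$, let $\|f\|_\infty$ be the supremum of $|f|$ on $I_n$, and let $\omega(f,r)=\sup\{|f(x)-f(x')|:|x-x'|\le r\}$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $n$ and the activation, and in Section~5 on $s$. Throughout,
\[
h=M^{-1/2},\qquad L=\log\frac1{r\delta}.
\]

\begin{definition}
A function $\sigma:\mathbb R\to\mathbb R$ is \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. It is \emph{regular} if it is also absolutely continuous, $0\le\sigma'(t)\le Ce^{-c|t|}$, and $\sigma'$ is unimodal (first nondecreasing, then nonincreasing).
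\end{definition}

The logistic function, $(1+\tanh)/2$ and the hard sigmoid are regular. A regular $\sigma$ satisfies
\begin{equation}\label{eq:sig}
|\sigma(t)-\sigma(t')|\le C\,|t-t'|/(1+|t|).
\end{equation}
This follows from $0\le\sigma\le1$ if $|t-t'|\ge(1+|t|)/2$, and from the decay of $\sigma'$ otherwise.

\begin{definition}\label{def:sc}
An SCNN of width $N$ and bit length $M$ has weights $w_i\in[-1,1]^n$, biases $b_i\in[-\frac12,\frac12]$, gains $\lambda_i>0$ and real output weights $\alpha_i$. It computes
\[
G(x)=\alpha_0+\sum_{i=1}^N\alpha_i\,\sigma\Big(\frac{\lambda_i}{M}\sum_{t=1}^M\Big(\sum_{j=1}^nW_{ijt}X_{jt}(x)+B_{it}\Big)\Big).
\]
Here $W_{ijt}$ and $B_{it}$ are signs with means $w_{ij}$ and $b_i$. The input bit $X_{jt}(x)$ is $+1$ if $U_{jt}\le x_j$ and $-1$ otherwise, with $U_{jt}$ uniform on $[-1,1]$. All the $W_{ijt},B_{it},U_{jt}$ are independent.
\end{definition}

This is the ideal SCNN of \cite{wang} with exact counting, after fixing two points left unspecified there. First, inputs are generated by comparators, which gives a meaning to accuracy at all $x$ simultaneously. Second, pre-scaling is expressed by the gain; any real neuron takes this form when $\lambda_i$ is large. The restriction $|b_i|\le\frac12$ excludes noise-free neurons. It only strengthens our upper bounds, but it is used in the lower bound on $MN$.

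\section{Optimal Universal Approximation by SCNNs and BNNs}
We first construct SCNNs, then prove that they cannot be improved, and finally turn to BNNs.

\subsection{Universal Approximation by SCNNs with Short Streams}
We need three lemmas. The first separates input noise from weight noise. The second writes the target as an integral of expected neuron responses, and the third replaces the integral by a short sum.

Let $\Lambda=\{-1+2k/M:0\le k\le M\}$. The \emph{thermometer code} of $v=-1+2k/M$ is $\tau_t(v)=1$ for $t\le k$ and $\tau_t(v)=-1$ for $t>k$. For $y\in\Lambda^n$ put
\[
V_i(y)=\frac1M\sum_{j,t}W_{ijt}\tau_t(y_j),\quad \bar B_i=\frac1M\sum_tB_{it},\quad S_i=V_i+\bar B_i,\quad H(y)=\alpha_0+\sum_i\alpha_i\sigma(\lambda_iS_i(y)).
\]
We drop the index $i$ when discussing one neuron. The variable $S(y)$ lies in the lattice $\mathbb L=n+1+\frac2M\mathbb Z$, has mean $\mu(y)=w\cdot y+b$, and satisfies $|S(y)-S(y')|\le\|y-y'\|_1$. Let $\bar X_j(x)=\frac1M\sum_tX_{jt}(x)$. The Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities give
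\begin{equation}\label{eq:tails}
\Pr\{|S(y)-\mu(y)|\ge t\}\le2e^{-cMt^2},\qquad \Pr\{\sup_x|\bar X(x)-x|\ge t\}\le2ne^{-cMt^2}.
\end{equation}
The first bound also holds for $V$ and $\bar B$ about their means.

\begin{lemma}\label{lem:sort}
The random function $G$ has the law of $H(\bar X(\cdot))$, with $H$ independent of $\bar X$. Moreover, for $|\xi|<\pi M/2$,
\begin{equation}\label{eq:char}
\E e^{\ii\xi V(y)}=R_w(\xi)\,e^{\ii\Phi_w(\xi)\cdot y},
\end{equation}
where $R_w(\xi)=\prod_j\big(1-(1-w_j^2)\sin^2(\xi/M)\big)^{M/2}$ and $\Phi_w(\xi)_j=M\arctan(w_j\tan(\xi/M))$.
\end{lemma}
\begin{proof}
For each $j$, sort the $U_{jt}$ increasingly and apply the same permutation to the bits $W_{ijt}$. The input stream becomes the thermometer code of $\bar X_j(x)$. Given $U$, the permuted weight bits have their original law, which proves the first claim. If $y_j=-1+2k/M$, coordinate $j$ contributes the factor $z^k\bar z^{M-k}$ to the left side of \eqref{eq:char}, where $z=\cos(\xi/M)+\ii w_j\sin(\xi/M)$. This factor equals $|z|^Me^{\ii My_j\arg z}$.
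\end{proof}

In the next two lemmas $r\le c$ is small, $M\ge r^{-2}$, and $\lambda=C_1/r$ for a large constant $C_1$. Let $\Sigma\subset\mathbb R^n$ be the sphere of radius $1/(8\sqrt n)$, which consists of two points if $n=1$. Give $\Theta=\Sigma\times[-\frac12,\frac12]$ the product of surface measure and length. For $\theta=(w,b)\in\Theta$ put
\[
\phi_\theta(y)=\E\,\sigma(\lambda S(y)),\qquad\kappa_\theta(y)=(1+|w\cdot y+b|/r)^{-1}.
\]

\begin{lemma}\label{lem:rep}
Let $\sigma$ be regular, or equal to $\one_{t>0}$ for all $t\ne0$. Let $T(y)=\int_{|\nu|\le1/r}\hat T(\nu)e^{\ii\nu\cdot y}d\nu$ be real, with $|\hat T|\le C$ and $\int|\nu|^2|\hat T|^2\le C$. Then there are $\alpha_0\in\mathbb R$ and $\rho:\Theta\to\mathbb R$ such that
\[
\int_\Theta\rho^2\le Cr^{1-n},\qquad\Big|T(y)-\alpha_0-\int_\Theta\rho(\theta)\phi_\theta(y)\,d\theta\Big|\le Cr\quad(y\in\Lambda^n).
\]
\end{lemma}
\begin{proof}
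\emph{Step 1: inverting the bias noise.} Let $0<\xi\le\Xi=16\sqrt n/r$ and $\vartheta=\xi/M$, and put $K_\xi(b)=(\cos\vartheta+\ii b\sin\vartheta)^{-M-2}$. For complex $|b|\le2$ we have $\log(\cos\vartheta+\ii b\sin\vartheta)=\ii b\vartheta+O(\vartheta^2)$, and $M\vartheta^2\le C$. So $e^{\ii\xi b}K_\xi(b)$ is holomorphic and bounded there, and Cauchy's estimate gives
\begin{equation}\label{eq:taylor}
K_\xi(b)=e^{-\ii\xi b}\sum_{l\ge0}k_l(\xi)b^l,\qquad|k_l(\xi)|\le C2^{-l}.
\end{equation}
For $z_1,z_2>0$, the substitution $p'=pz_1/(pz_1+(1-p)z_2)$ in the beta integral shows that
\[
\int_0^1\binom Mk\frac{p^k(1-p)^{M-k}}{(pz_1+(1-p)z_2)^{M+2}}\,dp=\frac{z_1^{-k-1}z_2^{-(M-k)-1}}{M+1}.
\]
By analytic continuation this holds when $z_1,z_2$ have positive real parts. Taking $z_1=\bar z_2=e^{\ii\vartheta}$ and $p=(1+b)/2$ yields $\int_{-1}^1K_\xi(b)\Pr_b\{\bar B=\beta\}\,db=\frac2{M+1}e^{-\ii\xi\beta}$ for $\beta\in\Lambda$. Therefore
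\[
\Gamma_\xi(t):=\int_{-1}^1K_\xi(b)\,\E_b\,\sigma(\lambda(t+\bar B))\,db=\frac2{M+1}\sum_{\beta\in\Lambda}e^{-\ii\xi\beta}\sigma(\lambda(t+\beta)).
\]

\emph{Step 2: one frequency.} For $u\in\mathbb L$ let $\Delta(u)=\sigma(\lambda(u+2/M))-\sigma(\lambda u)$. As $\lambda\le M$, both kinds of $\sigma$ satisfy $\sum\Delta(u)=1$ and $\sum|\Delta(u)|e^{c\lambda|u|}\le C$. Hence $D(\xi)=\sum\Delta(u)e^{-\ii\xi u}$ obeys $|D(\xi)-1|\le C\xi/\lambda\le\frac12$ if $C_1$ is large. For $t\in n+\frac2M\mathbb Z$ with $|t|\le\frac14$,
\[
\Gamma_\xi(t+2/M)-\Gamma_\xi(t)=\tfrac2{M+1}\big(e^{\ii\xi t}D(\xi)+O(e^{-c/r})\big).
\]
Put $A(\xi)=(M+1)(e^{2\ii\vartheta}-1)/(2D(\xi))$, so that $|A(\xi)|\le C\xi$. Summing the increments shows that $A(\xi)\Gamma_\xi(t)-e^{\ii\xi t}$ is constant in these $t$ up to $O(e^{-c/r})$. For $|b|>\frac12$ and $|t|\le\frac14$, Hoeffding's inequality gives $\E_b\sigma(\lambda(t+\bar B))=\one_{b>0}+O(e^{-c/r})$, so such $b$ also contribute a constant up to this error. Thus, for some $A_0(\xi)=O(1/r)$,
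\[
e^{\ii\xi t}=A_0(\xi)+A(\xi)\int_{-1/2}^{1/2}K_\xi(b)\,\E_b\,\sigma(\lambda(t+\bar B))\,db+O(e^{-c/r}).
\]
For other $t$ the same holds with error $O(1/r)$. If $w\in\Sigma$, then $|w\cdot y|\le\frac18$ and $\Pr\{|V(y)|>\frac14\}\le2e^{-cM}$. Substituting $t=V(y)$ and using \eqref{eq:char}, we get
\begin{equation}\label{eq:wave}
R_w(\xi)e^{\ii\Phi_w(\xi)\cdot y}=A_0(\xi)+A(\xi)\int_{-1/2}^{1/2}K_\xi(b)\phi_{(w,b)}(y)\,db+O(e^{-c/r}).
\end{equation}

\emph{Step 3: all frequencies.} The map $(w,\xi)\mapsto\Phi_w(\xi)$ on $\Sigma\times(0,\Xi]$ is the polar map $z=M\tan(\xi/M)w$ followed by $z_j\mapsto M\arctan(z_j/M)$. Since $\Xi/M\le Cr$ is small, it is injective, it covers $\{0<|\nu|\le1/r\}$, its Jacobian satisfies $J\le C\xi^{n-1}$, and $\xi\le C|\Phi_w(\xi)|$. Also $R_w(\xi)\ge c$, because $\xi^2\le CM$. Define
\[
\rho(w,b)=\operatorname{Re}\int_0^\Xi\hat T(\Phi_w(\xi))\,\frac{J(w,\xi)}{R_w(\xi)}\,A(\xi)K_\xi(b)\,d\xi .
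\]
Multiply \eqref{eq:wave} by $\hat T(\Phi_w(\xi))J/R_w$, integrate, and take real parts. This gives the required representation with error $O(r^{-n}e^{-c/r})\le Cr$. Plancherel's theorem, applied to each term of \eqref{eq:taylor}, gives
\[
\int_\Theta\rho^2\le C\int_\Sigma\int_0^\Xi\xi^2|\hat T(\Phi_w(\xi))|^2J^2\,d\xi\,dw\le Cr^{1-n}\int|\nu|^2|\hat T(\nu)|^2d\nu\le Cr^{1-n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $\sigma$ be regular and $\int_\Theta\rho^2\le Cr^{1-n}$. There are at most $Cr^{-n}$ pairs $(\alpha_i,\theta_i)\in\mathbb R\times\Theta$ such that, for all $y\in\Lambda^n$,
\[
\Big|\int_\Theta\rho(\theta)\phi_\theta(y)\,d\theta-\sum_i\alpha_i\phi_{\theta_i}(y)\Big|\le Cr,\qquad\sum_i\alpha_i^2\kappa_{\theta_i}(y)^2\le Cr^2 .
\]
\end{lemma}
\begin{proof}
We use the following form of the Lovett--Meka theorem \cite[Theorem 4]{lm}, obtained by letting its tolerance tend to $0$. If $v_j\in\mathbb R^d$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le d/16$, then some $\chi\in[-1,1]^d$ has at least $d/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_j|\le c_j|v_j|$ for all $j$.

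Partition $\Theta$ into $O(r^{-n})$ sets of diameter at most $r$. Split them further so that, on each cell $\Theta_k$, $\rho$ has constant sign and $\int_{\Theta_k}\rho^2\le r$. This can be done with $N_0\le Cr^{-n}$ cells. The masses $a_k=\int_{\Theta_k}\rho$ satisfy $a_k^2\le r|\Theta_k|$. On one cell $\kappa_\theta(y)$ varies by a bounded factor, so $\kappa_k(y)=\sup_{\theta\in\Theta_k}\kappa_\theta(y)$ satisfies
\begin{equation}\label{eq:cells}
\sum_ka_k^2\kappa_k(y)^2\le Cr\int_\Theta\kappa_\theta(y)^2d\theta\le Cr^2 .
\end{equation}
Combining \eqref{eq:sig} with $(1+\lambda|S|)^{-1}\le(1+\lambda|S-\mu|)/(1+\lambda|\mu|)$ and $\lambda\E|S-\mu|\le C$ gives
\begin{equation}\label{eq:lip}
|\phi_\theta(y)-\phi_\theta(y')|\le C\kappa_\theta(y)|y-y'|/r .
\end{equation}

Since $\Lambda^n$ is finite, Carath\'eodory's theorem writes the integral exactly as a finite sum $\sum_ia_{k(i)}p_i\phi_{\theta_i}(y)$. Here $\theta_i\in\Theta_{k(i)}$, and the $p_i>0$ sum to $1$ in each cell. Suppose the sum has $P>C_2r^{-n}$ terms, with $C_2$ large. We show how to shorten it.

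At least $P/2$ terms are \emph{light}, meaning $p_i\le2N_0/P$. Let $\mathcal N_l$ be a maximal $2^{-l}r$-separated subset of $\Lambda^n$, for $l=0,1,\dots$ until $\mathcal N_l=\Lambda^n$. Then $|\mathcal N_l|\le C2^{nl}r^{-n}$. Apply the Lovett--Meka theorem to these vectors, indexed by the light terms:
\begin{itemize}
\item $(p_i\one_{k(i)=k})_i$ for each cell $k$, with threshold $0$;
\item $(a_{k(i)}p_i\phi_{\theta_i}(y))_i$ for each $y\in\mathcal N_0$, with threshold $0$;
\item $(a_{k(i)}p_i(\phi_{\theta_i}(y)-\phi_{\theta_i}(y')))_i$ for each $l\ge1$ and $y\in\mathcal N_l$, with threshold $4\sqrt{nl}$, where $y'$ is a nearest point of $\mathcal N_{l-1}$.
\end{itemize}
The hypothesis holds because $N_0+Cr^{-n}\sum_{l\ge0}(2/e)^{nl}\le P/32$. Replacing $\chi$ by $-\chi$ if necessary, at least $P/8$ coordinates equal $-1$. Replace each light $p_i$ by $(1+\chi_i)p_i$. This keeps the cell sums and removes at least $P/8$ terms.

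By \eqref{eq:cells} and \eqref{eq:lip}, a vector of the third kind has length at most $C2^{-l}r\sqrt{N_0/P}$. Joining any $y$ to $\mathcal N_0$ through the nets, we see that the sum changes by at most $Cr\sqrt{N_0/P}$. Repeat until $P\le C_2r^{-n}$. Since $P$ decreases geometrically, the changes total at most $Cr$. Finally set $\alpha_i=a_{k(i)}p_i$. The second claim follows from \eqref{eq:cells}, as $\sum p_i^2\le1$ in each cell.
\end{proof}

\begin{theorem}[Universal approximation with short streams]\label{thm:up}
Let $\sigma$ be sigmoidal, $f\in C(I_n)$, $0<r\le1$ and $0<\delta\le\frac13$. There is an SCNN with $M=\lceil r^{-2}\log(1/\delta)\rceil$ such that
\[
\Pr\{\|G-f\|_\infty\le C\,\omega(f,r)\}\ge1-\delta .
\]
If $\sigma$ is regular, then $N\le Cr^{-n}L/\log(1/\delta)$, and so $MN\le Cr^{-n-2}L$. For arbitrary sigmoidal $\sigma$, one can take $N\le Cr^{-n-1}L$.
\end{theorem}
\begin{proof}
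If $r\ge c$ or $\omega(f,r)=0$, a constant network suffices. Otherwise rescale $f$ so that $\omega(f,r)=r$. Then $|f(x)-f(z)|\le r+|x-z|$. Hence $f_1(x)=\inf_{z\in I_n}(f(z)+|x-z|)$ is $1$-Lipschitz on $\mathbb R^n$ and within $r$ of $f$ on $I_n$. Subtracting a constant, assume $f_1(0)=0$. Multiply $f_1$ by a fixed smooth cutoff equal to $1$ on $I_n$. Then convolve with $r^{-n}\varphi(\cdot/r)$, where $\varphi$ is a real Schwartz function with integral $1$ and Fourier support in the unit ball. The result $T$ is $C$-Lipschitz, is within $Cr$ of $f$ on $I_n$, and satisfies the hypotheses of Lemma~\ref{lem:rep}.

By \eqref{eq:tails}, $\sup_x|\bar X(x)-x|\le Cr$ with probability at least $1-\delta/2$. By Lemma~\ref{lem:sort} it is therefore enough to find a network with
\begin{equation}\label{eq:goal}
\Pr\{\max_{y\in\Lambda^n}|H(y)-T(y)|>Cr\}\le\delta/2 .
\end{equation}

Let $\sigma$ be regular. Take the neurons given by Lemmas~\ref{lem:rep} and~\ref{lem:sparse}. Use $q=\lceil L/\log(1/\delta)\rceil$ independent copies of each, with output weights $\alpha_i/q$. Then $|\E H-T|\le Cr$ on $\Lambda^n$. By \eqref{eq:sig}, $|\sigma(\lambda S_i)-\sigma(\lambda\mu_i)|\le C\kappa_{\theta_i}|S_i-\mu_i|/r$. So, by \eqref{eq:tails}, $H(y)-\E H(y)$ is a sum of independent centered sub-Gaussian variables with total variance proxy at most
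\[
\frac{C}{qMr^2}\sum_i\alpha_i^2\kappa_{\theta_i}(y)^2\le\frac C{qM}\le\frac{Cr^2}L .
\]
As $\log|\Lambda^n|\le CL$, a union bound proves \eqref{eq:goal}.

For general $\sigma$, apply Lemma~\ref{lem:rep} to $\sigma_\infty(t)=\lim_{\lambda\to\infty}\sigma(\lambda t)$. Draw $N=\lceil r^{-n-1}L\rceil$ independent parameters $\theta_i$ with density $|\rho|/\|\rho\|_1$, and set $\alpha_i=\operatorname{sign}(\rho(\theta_i))\|\rho\|_1/N$. Then $\sum\alpha_i^2\le Cr^2/L$. Hoeffding's inequality and a union bound show that $|\E H-T|\le Cr$ on $\Lambda^n$ for some choice of the $\theta_i$. A second application, to the bits, gives \eqref{eq:goal}. Each $S_i$ takes finitely many values, so $\sigma$ with a large enough gain changes $H$ by at most $r$.
\end{proof}

Take $r=\delta=2^{-k}$ and call the resulting network $G_k$. By the Borel--Cantelli lemma, with probability 1 we have $\|G_k-f\|_\infty\le C\omega(f,2^{-k})$ for all large $k$. Thus almost sure universal approximation holds uniformly and with a rate.

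\subsection{Matching Lower Bounds for SCNNs}
The lower bounds hold for one explicit function,
\[
f_r(x)=\cos\big((x_1+x_2^2+\dots+x_n^2)/r\big).
\]
Each neuron correlates weakly with $f_r$, so an accurate network must have a large total slope. Raising the biases of suitable neurons then moves its output. If $MN$ is small, the raised streams are statistically too close to the original ones for this to happen. We prepare a lemma on the noise and a lemma on the correlation.

\begin{lemma}\label{lem:noise}
Let $M\ge C$, fix $y\in\Lambda^n$, and allow biases with $|b|\le\frac34$. Let $g$ and the $g_i$ be nondecreasing.
\begin{enumerate}
\item[(i)] $\Pr\{S\ge\mu+h\}\ge c$ and $\Pr\{S\le\mu-h\}\ge c$.
\item[(ii)] $\partial_b\,\E g(S)\ge c\,(g(\mu+2h)-g(\mu-2h))/h$.
\item[(iii)] Suppose $g_i(t+h)-g_i(t)\le\eta$ for all $i,t$, and let $Z=\sum_ig_i(S_i)$. If $\Pr\{|Z-a|\le\eta\}\ge\frac12$, then $\Var Z\le C\eta^2$ and $|\E Z-a|\le C\eta$.
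\end{enumerate}
\end{lemma}
\begin{proof}
Up to a shift, $MS/2$ is a sum of independent Bernoulli variables, with variance $\varsigma^2$ between $cM$ and $CM$. The point probabilities of such a sum form a log-concave sequence, and they differ from the corresponding normal density by $O(\varsigma^{-2})$ uniformly (see \cite{pitman}). So each lattice point within $3h$ of $\mu$ has probability at least $ch$, which gives (i). The same is true of $S^-$, the variable $S$ with one bias bit omitted. Now (ii) follows by telescoping in
\[
\partial_b\,\E g(S)=\tfrac M2\,\E\big[g(S^-+1/M)-g(S^--1/M)\big].
\]

For (iii), note that the tail of a log-concave sequence is log-concave. With (i) and \eqref{eq:tails}, this gives, for lattice points $t\ge\mu$ and $d\in\frac2M\mathbb N$,
\[
\Pr\{S\ge t+d\mid S\ge t\}\le\Pr\{S\ge\mu+d\mid S\ge\mu\}\le Ce^{-cd^2/h^2}.
\]
Let $Z_i=g_i(S_i)-g_i(\mu_i)$. If the event $\{Z_i>\eta\}$ is possible, it equals $\{S_i\ge t\}$, where $t$ is the first lattice point with $g_i(t)>g_i(\mu_i)+\eta$. On this event $Z_i\le\eta(3+(S_i-t)/h)$. Hence $\E[Z_i^3;Z_i>\eta]\le C\eta^3\Pr\{Z_i>\eta\}\le C\eta\E Z_i^2$. The lower tail is treated in the same way, so $\E|Z_i|^3\le C\eta\E Z_i^2$.

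By (i), both $Z_i\ge0$ and $Z_i\le0$ have probability at least $c$, so $\E Z_i^2\le C\Var Z_i$. Thus $\sum_i\E|Z_i-\E Z_i|^3\le C\eta\Var Z$. The Berry--Esseen theorem gives $\frac12\le C\eta/\sqrt{\Var Z}$, and Chebyshev's inequality then bounds $|\E Z-a|$.
\end{proof}

Let $Q_l=[\frac12-\frac l{10},\frac12+\frac l{10}]^n$ for $l=1,\dots,4$. Write $\langle F\rangle=(2/M)^n\sum_{y\in\Lambda^n}F(y)$ and $\osc g=\sup g-\inf g$. Call a neuron \emph{weak} if $\|w\|_\infty\le hr^{-1/2}$, and \emph{strong} otherwise.

\begin{lemma}\label{lem:test}
Let $r\le c$ and $M\ge r^{-2}$. There is $\psi:\Lambda^n\to\mathbb C$, supported in $Q_1$, with $|\psi|\le C$, $\langle\psi\rangle=0$ and $|\langle\psi f_r\rangle|\ge c$, such that the following hold for every neuron and every bounded nondecreasing $g$.
\begin{enumerate}
\item[(i)] If the neuron is weak, then $|\langle\psi\,\E g(S)\rangle|\le Cr^{n+3}\osc g$.
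\item[(ii)] If $g$ is absolutely continuous with unimodal derivative and $a=\sup_t(g(t+r)-g(t))$, then $|\langle\psi\,\E g(S)\rangle|\le Cr^{(n+1)/2}a+Cr^{n+3}\osc g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a nonzero smooth $\chi\ge0$ supported in $[0.45,0.55]$. Put
\[
\psi_0(t)=\chi(t)e^{-\ii t/r},\quad\psi_1(t)=\tfrac{rM}2\big(\psi_0(t+2/M)-\psi_0(t)\big),\quad\psi(y)=\psi_1(y_1)\prod_{j\ge2}\chi(y_j)e^{-\ii y_j^2/r}.
\]
Then $|\psi|\le C$ and $\langle\psi\rangle=0$. Write $\hat\psi(\nu)=\langle\psi e^{\ii\nu\cdot y}\rangle$, and likewise in one variable. We have $\hat\psi_1(\nu)=\frac{rM}2(e^{-2\ii\nu/M}-1)\hat\psi_0(\nu)$. Repeated summation by parts gives $|\hat\psi_0(\nu)|\le C(1+|\nu-1/r|)^{-n-4}$ for $|\nu|\le\pi M/2$.

For the other factors we use van der Corput's bound \cite[Theorem 2.2]{gk}: if $F$ is real and $|F''|=\gamma$, then any sum of $e^{\ii F(k)}$ over at most $M+1$ consecutive integers is $O(M\gamma^{1/2}+\gamma^{-1/2})$. Here $\gamma=8/(M^2r)$. After partial summation against $\chi$, each factor is at most $Cr^{1/2}$. Hence
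\begin{equation}\label{eq:psi}
|\hat\psi(\nu)|\le Cr^{(n+1)/2}|\nu_1|(1+|\nu_1-1/r|)^{-n-4}\qquad(|\nu_1|\le\pi M/2).
\end{equation}
Write $f_r$ as the average of two exponentials. One contributes at least $c|\hat\psi_1(1/r)|\ge c$ in modulus to $\langle\psi f_r\rangle$, and the other at most $C|\hat\psi_1(-1/r)|\le Cr$. So $|\langle\psi f_r\rangle|\ge c$.

For $u\in\mathbb L$ let $d(u)=g(u)-g(u-2/M)$, and let $\hat d(\xi)=\sum_ud(u)e^{-\ii\xi u}$. Then $|\hat d|\le\osc g$, and Fourier inversion gives, for $u,u_0\in\mathbb L$,
\[
g(u)-g(u_0)=\frac1{\pi M}\int_{-\pi M/2}^{\pi M/2}\hat d(\xi)\,\frac{e^{\ii\xi u}-e^{\ii\xi u_0}}{1-e^{-2\ii\xi/M}}\,d\xi .
\]
Substitute $u=S(y)$, and use $\langle\psi\rangle=0$, \eqref{eq:char} and $|\E e^{\ii\xi\bar B}|\le e^{-c\xi^2/M}$. This gives
\[
|\langle\psi\,\E g(S)\rangle|\le C\int_{-\pi M/2}^{\pi M/2}|\hat d(\xi)|\,e^{-c\xi^2/M}\,|\hat\psi(\Phi_w(\xi))|\,\frac{d\xi}{|\xi|}.
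\]
Let $\Phi$ be the first coordinate of $\Phi_w$. The modulus of $\Phi'(\xi)=w_1/(\cos^2(\xi/M)+w_1^2\sin^2(\xi/M))$ is nondecreasing in $|\xi|$, so $|\Phi(\xi)/\xi|\le|\Phi'(\xi)|$. Insert \eqref{eq:psi}, change variables to $\Phi$, and split the integral at $|\Phi|=1/(2r)$:
\begin{equation}\label{eq:pair}
|\langle\psi\,\E g(S)\rangle|\le Cr^{(n+1)/2}\sup_{|\Phi(\xi)|\ge1/(2r)}|\hat d(\xi)|e^{-c\xi^2/M}+Cr^{n+3}\osc g .
\end{equation}
If $w_1=0$, the left side is zero.

For (i), note that $|\Phi(\xi)|\le2|w_1\xi|$ when $|\xi|\le\pi M/4$. For a weak neuron, $|\Phi(\xi)|\ge1/(2r)$ therefore forces $\xi^2/M\ge c/r$, and \eqref{eq:pair} gives the claim.

For (ii), since $|\Phi(\xi)|\le|\xi|$, it suffices to show $|\hat d(\xi)|\le Ca$ for $1/(2r)\le|\xi|\le\pi M/2$. The sequence $d$ is unimodal, being a moving integral of $g'$. Its terms within distance $r$ of a mode sum to at most $3a$. The others form two monotone sequences bounded by $Ca/(Mr)$. By Abel summation they contribute at most $Ca/(Mr|\sin(\xi/M)|)\le Ca$.
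\end{proof}

\begin{theorem}[Lower bounds for SCNNs]\label{thm:low}
There is $c_0>0$ with the following property. Let $r,\delta\in(0,c_0]$, and let an SCNN satisfy $\Pr\{\|G-f_r\|_\infty\le c_0\}\ge1-\delta$. Then $M\ge cr^{-2}\log(1/\delta)$. If $\sigma$ is regular, then also $MN\ge cr^{-n-2}L$.
\end{theorem}
\begin{proof}
The constants $C,c$ below do not depend on $c_0$, which is chosen last.

The sign of the output distinguishes $x=0$ from $x=(\pi r,0,\dots,0)$ with error probabilities at most $\delta$. The Kullback--Leibler divergence between the two laws of the bits is at most $\pi^2Mr^2$. By the Bretagnolle--Huber inequality \cite{tsybakov}, the two error probabilities sum to at least $\frac12e^{-\pi^2Mr^2}$. This proves the first claim. The second follows from it if $N>r^{-n-1}$, so assume $N\le r^{-n-1}$.

By Markov's inequality and \eqref{eq:tails}, we can fix distinct values of the $U_{jt}$ for which the conditional failure probability is at most $2\delta$ and $\sup_x|\bar X(x)-x|\le Ch$. Then $\bar X(x)$ takes every value in $\Omega=\Lambda^n\cap Q_4$. As $f_r$ is $(C/r)$-Lipschitz, Lemma~\ref{lem:sort} gives
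\begin{equation}\label{eq:H}
\Pr\{\max_\Omega|H-f_r|>\eta\}\le2\delta,\qquad\eta=c_0+Ch/r .
\end{equation}
By the first claim, $h/r$ and $\eta$ are as small as we wish when $c_0$ is small. Negating $(w_i,b_i)$ when $\alpha_i<0$, we can write $H=\alpha_0+\sum_ig_i(S_i)$, with each $g_i$ nondecreasing and $g_i'$ unimodal.

\emph{Step 1: clipping.} Fix $i$ and $y\in\Omega$. Conditioning on the other neurons shows that $g_i(S_i(y))$ lies in some fixed interval of length $2\eta$ with probability at least $1-2\delta$. By Lemma~\ref{lem:noise}(i) and monotonicity, $g_i$ maps $[\mu_i(y)-h,\mu_i(y)+h]$ into that interval. In particular,
\begin{equation}\label{eq:one}
\Pr\{|g_i(S_i(y))-g_i(\mu_i(y))|\le2\eta\}\ge\tfrac12 .
\end{equation}
Every point of the interval $\mu_i(Q_4)$ is within $2n/M\le h/2$ of $\mu_i(\Omega)$. So $g_i$ rises by at most $2\eta$ on each subinterval of length at most $h$. Let $\tilde g_i$ be $g_i$ with its values clipped to the $4\eta$-neighborhood of $g_i(\mu_i(Q_4))$. Then
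\[
\tilde g_i(t+h)-\tilde g_i(t)\le10\eta\quad(t\in\mathbb R),\qquad\osc\tilde g_i\le C(1+\|w_i\|_\infty/h).
\]

Let the $S_i'$ be independent copies of the $S_i$. The vectors $Y_i=(g_i(S_i(y))-g_i(S_i'(y)))_{y\in\Omega}$ are independent and symmetric. L\'evy's inequality \cite[Proposition 2.3]{lt} and \eqref{eq:H} give
\[
\Pr\{\max_i\|Y_i\|_\infty>2\eta\}\le2\Pr\{\|\textstyle\sum_iY_i\|_\infty>2\eta\}\le8\delta .
\]
If clipping changes some value $g_i(S_i(y))$ with $y\in\Omega$, then by \eqref{eq:one} the event on the left has conditional probability at least $\frac12$. So clipping has an effect with probability at most $16\delta$. For $\tilde H=\alpha_0+\sum_i\tilde g_i(S_i)$, the event $\mathcal F=\{\max_\Omega|\tilde H-f_r|>\eta\}$ therefore has probability at most $18\delta$. Lemma~\ref{lem:noise}(iii) yields
\begin{equation}\label{eq:mom}
|\E\tilde H(y)-f_r(y)|\le C\eta,\qquad\Var\tilde H(y)\le C\eta^2\qquad(y\in\Omega).
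\end{equation}

\emph{Step 2: the total slope is large.} By \eqref{eq:mom} and Lemma~\ref{lem:test}, $\sum_i|\langle\psi\,\E\tilde g_i(S_i)\rangle|\ge c$. A weak neuron contributes at most $Cr^{n+2}$, by Lemma~\ref{lem:test}(i).

For a strong neuron, let $g_i^0$ agree with $g_i$ on $\mu_i(Q_2)$, and extend it continuously by constants. Put $a_i=\sup_t(g_i^0(t+r)-g_i^0(t))$, so that $\osc g_i^0\le Ca_i/r$. Let $v=\|w_i\|_\infty/h>r^{-1/2}$. For $y\in Q_1$, the point $\mu_i(y)$ is at distance at least $vh/10$ from the complement of $\mu_i(Q_2)$. By \eqref{eq:tails}, replacing $\tilde g_i$ by $g_i^0$ changes the expectation by at most $Cve^{-cv^2}\le Cr^{n+2}$. By Lemma~\ref{lem:test}(ii), the neuron contributes at most $Cr^{(n+1)/2}a_i+Cr^{n+2}$. Since $Nr^{n+2}\le r$, we conclude that
\begin{equation}\label{eq:slope}
\sum_{i\ \mathrm{strong}}a_i\ge c\,r^{-(n+1)/2}.
\end{equation}

\emph{Step 3: a sensitive slab for each strong neuron.} Put
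\[
k=\lceil Nr\rceil,\qquad\zeta=Nr/k\le1,\qquad u=\min\big(r,\sqrt{L/(4Mk)}\big).
\]
Let $z$ be uniform on $Q_4$, and let $y(z)$ be a nearest point of $\Omega$. By Lemma~\ref{lem:noise}(ii), raising $b_i$ by $u$ raises $\E\tilde g_i(S_i(y(z)))$ by at least $cD_i(\mu_i(z))$, where
\[
D_i(t)=\frac1h\int_0^u\big(\tilde g_i(t+v+h)-\tilde g_i(t+v-h)\big)\,dv .
\]
We claim that each strong neuron has an interval $J_i$ with
\begin{equation}\label{eq:slab}
{\Pr}_z\{\mu_i(z)\in J_i\}\le Cr,\qquad\E_z[D_i(\mu_i(z));\,\mu_i(z)\in J_i]\ge c\,u\,a_i .
\end{equation}
Write $\varpi=\|w_i\|_\infty$ and $\ell=\min(r,\varpi/30)$. Then $h\le\ell$ and $r\varpi\le\ell$. The function $\tilde g_i$ rises by $a_i$ on some subinterval of $\mu_i(Q_2)$ of length at most $C\ell$. Let $J$ be the $2\ell$-neighborhood of that subinterval, so that $J\subset\mu_i(Q_3)$. Keeping only $v\le\min(u,\ell)$ and using Fubini's theorem, we get $\int_JD_i\ge a_i\min(u,\ell)\ge a_iu\ell/r$. So $D_i$ has mean at least $ca_iu/r$ on $J$, and hence on some subinterval $J_i$ of length $r\varpi$.

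The density of $\mu_i(z)$ is at most $C/\varpi$ everywhere and at least $c/\varpi$ on $\mu_i(Q_3)$. To see this, condition on all coordinates except one with $|w_{ij}|=\varpi$. For the lower bound at $\mu_i(z^0)$ with $z^0\in Q_3$, restrict the other coordinates to be within $1/(10n)$ of those of $z^0$. These two density bounds give \eqref{eq:slab}.

\emph{Step 4: raising the biases.} Let $\mathcal A(z)$ be the set of strong $i$ with $\mu_i(z)\in J_i$. Split it, by a fixed rule, into $\lceil|\mathcal A(z)|/k\rceil$ groups of size at most $k$. Let $\pi$ be the measure on pairs $(z,\cG)$ that draws $z$ uniformly and counts each group $\cG$ of $\mathcal A(z)$ once. By \eqref{eq:slab}, its total mass is at most $CNr/k+\min(1,CNr)\le C\zeta$, and
\begin{equation}\label{eq:overlap}
\iint\frac{|\cG\cap\cG'|}k\,d\pi\,d\pi=\frac1k\sum_i{\Pr}_z\{i\in\mathcal A(z)\}^2\le Cr\zeta .
\end{equation}
Let $\Pr_\cG$ be the law of the bits after the biases in $\cG$ are raised by $u$, and let $Z_\cG$ be its density with respect to the original law. Since $2Mu^2k\le L/2$, convexity of the exponential gives
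\begin{equation}\label{eq:lr}
\E Z_\cG Z_{\cG'}=\prod_{i\in\cG\cap\cG'}\Big(1+\frac{u^2}{1-b_i^2}\Big)^M\le\exp\Big(\frac L2\cdot\frac{|\cG\cap\cG'|}k\Big)\le1+e^{L/2}\,\frac{|\cG\cap\cG'|}k .
\end{equation}
Define the drift $\gamma(z,\cG)=\E_\cG\tilde H(y(z))-\E\tilde H(y(z))$. By \eqref{eq:slope} and \eqref{eq:slab},
\begin{equation}\label{eq:drift}
\int\gamma\,d\pi\ge c\,u\,r^{-(n+1)/2}.
\end{equation}

Call a pair \emph{bad} if $\Pr_\cG(\mathcal F)>\frac12$. If a pair is not bad, Lemma~\ref{lem:noise}(iii) applies under $\Pr_\cG$, and with \eqref{eq:mom} it gives $\gamma\le C\eta$. For every pair, the Cauchy--Schwarz inequality, \eqref{eq:mom} and \eqref{eq:lr} give
\[
\gamma=\E\big[Z_\cG(\tilde H-\E\tilde H)\big]\le C\eta\,e^{L/4}.
\]
Let $\beta$ be the $\pi$-mass of the bad pairs. By Cauchy--Schwarz, \eqref{eq:overlap} and \eqref{eq:lr},
\[
\frac{\beta^2}4\le\Big(\E\Big[\one_{\mathcal F}\int_{\mathrm{bad}}Z_\cG\,d\pi\Big]\Big)^2\le18\delta\,\big(\beta^2+Ce^{L/2}r\zeta\big).
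\]
As $\delta$ is small and $r\delta=e^{-L}$, it follows that $\beta\le C\sqrt\zeta\,e^{-L/4}$. Adding the two kinds of pairs, $\int\gamma\,d\pi\le C\eta\sqrt\zeta$.

Compare this with \eqref{eq:drift}. For small $\eta$ we obtain $u<r^{(n+1)/2}\sqrt\zeta\le r$. Hence $L/(4Mk)=u^2\le r^{n+1}\cdot Nr/k$, that is, $MN\ge r^{-n-2}L/4$.
\end{proof}

\subsection{Universal Approximation by BNNs}
We now drop the requirement that the bits be random.

\begin{definition}
An \emph{encoder} is a map $e:I_n\to\{\pm1\}^m$ that does not depend on the target function. A BNN of width $N$ computes
\[
G_{\mathrm B}(x)=\alpha_0+\sum_{i=1}^N\alpha_i\,\sigma\big(\lambda_i(w_i\cdot e(x)+b_i)\big),\qquad w_i\in\{\pm1\}^m,\quad b_i\in\{\pm1\},
\]
with gains and output weights as in Definition~\ref{def:sc}.
\end{definition}

Lemma~\ref{lem:sort} describes how the two models are related. An SCNN is a thermometer-coded binary network whose weight bits are drawn at random and whose input is perturbed. In a BNN each weight bit can be chosen, so one neuron can store many values of the target.

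\begin{theorem}[Universal approximation for BNNs]\label{thm:bnn}
Let $n\ge2$, let $\sigma$ be sigmoidal, and let $0<r\le1$ and $K=\lceil1/r\rceil$. There is an encoder with $m=n(2K+4)$ such that every $f\in C(I_n)$ has a BNN with
\[
N\le3(K+1)^{n-1},\qquad\|G_{\mathrm B}-f\|_\infty\le(3+\sqrt n)\,\omega(f,r).
\]
The output weights $\alpha_1,\dots,\alpha_N$ all equal $\pm\omega(f,r)$.
\end{theorem}
\begin{proof}
Let $k_j=\lfloor Kx_j\rfloor$. For $1\le l\le K$ let $z_{jl}=1$ if $k_j\ge l$, and $z_{jl}=-1$ otherwise. For each $j$ the encoder lists every $z_{jl}$ twice and appends four bits equal to $+1$.

For any $A\subset\{0,\dots,K\}$, telescoping gives
\[
4\cdot\one_A(k_j)-4=\big(2\cdot\one_A(0)+2\cdot\one_A(K)-4\big)+\sum_{l=1}^K2\big(\one_A(l)-\one_A(l-1)\big)z_{jl}.
\]
The constant is a sum of four signs, and each coefficient is a sum of two signs. So for any sets $A_1,\dots,A_n$ there is a binary neuron with bias $+1$ whose pre-activation is $1$ on the \emph{box} $A_1\times\dots\times A_n$ and at most $-3$ elsewhere. With a large gain, it is as close as we wish to the indicator of the box.

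We may assume $\eta=\omega(f,r)>0$. Let $F(k)=\lfloor f(k/K)/\eta\rfloor$. Then $|f(x)-\eta F(k)|\le(2+\sqrt n)\eta$, and $F$ changes by at most $1$ between neighboring grid points. Changing one coordinate at a time,
\[
F(k)=F(0)+\sum_{j=1}^n\sum_{l=1}^K\one_{k_j\ge l}\,d_{jl}(k_1,\dots,k_{j-1}),
\]
where $d_{jl}=F(k_1,\dots,k_{j-1},l,0,\dots,0)-F(k_1,\dots,k_{j-1},l-1,0,\dots,0)\in\{0,\pm1\}$. A term with $j=1$ needs at most one box. For $j\ge2$, fix $l$ and $k_2,\dots,k_{j-1}$. The values of $k_1$ with $d_{jl}=1$ give one box, and those with $d_{jl}=-1$ give another. So $F-F(0)$ is a signed sum of at most $K+2K\sum_{j=2}^n(K+1)^{j-2}\le3(K+1)^{n-1}$ box indicators. Choose the gain so that replacing the indicators by neurons adds an error of at most $\eta$.
\end{proof}

\section{Energy Complexity and Hardware Design Implications}
\subsection{Energy Complexity at a Given Accuracy}
As in \cite{wang}, we count one-bit multiplications: the energy is $nMN$ for an SCNN and $mN$ for a BNN. For $0<s\le1$, let $\mathcal H^s$ be the class of functions on $I_n$ with $|f(x)-f(x')|\le|x-x'|^s$. Consider SCNNs with $\Pr\{\|G-f\|_\infty\le\epsilon\}\ge1-\delta$. Let $M_{\mathrm{SC}}$ and $\mathcal E_{\mathrm{SC}}$ be the least bit length and the least energy of such a network, each in the worst case over $f\in\mathcal H^s$. Let $\mathcal E_{\mathrm B}$ be the least value of $mN$ for which, with some $m$-bit encoder, every $f\in\mathcal H^s$ is within $\epsilon$ of a BNN of width $N$.

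\begin{theorem}[Energy complexity]\label{thm:energy}
Let $\epsilon,\delta\in(0,c]$. For every sigmoidal $\sigma$, $M_{\mathrm{SC}}=\Theta(\epsilon^{-2/s}\log(1/\delta))$. For regular $\sigma$,
\[
\mathcal E_{\mathrm{SC}}=\Theta\Big(\epsilon^{-(n+2)/s}\log\frac1{\epsilon\delta}\Big).
\]
For every sigmoidal $\sigma$ and $n\ge2$, $\mathcal E_{\mathrm B}=\Theta(\epsilon^{-n/s})$.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:up} and~\ref{thm:bnn} with $r=c\epsilon^{1/s}$. Since $|f_r(x)-f_r(x')|\le\min(2,C|x-x'|/r)$, we have $c_1r^sf_r\in\mathcal H^s$ for a constant $c_1>0$. Theorem~\ref{thm:low}, with $r$ defined by $\epsilon=c_0c_1r^s$, gives both lower bounds for SCNNs.

The lower bound for BNNs is a standard count. Take a grid of spacing $r=(3\epsilon)^{1/s}$, with $P\ge r^{-n}$ points. Every assignment of values $\pm3\epsilon/2$ to the grid extends to a member of $\mathcal H^s$, so the networks must realize all $2^P$ sign patterns. Fix one of the $2^{mN}$ weight matrices. Each $w_i\cdot e(x)$ takes at most $m+1$ values. Whatever the other parameters, the outputs on the grid thus lie in a fixed subspace of dimension $d\le(m+1)N$. Such a subspace meets at most $\sum_{j\le d}\binom Pj$ open orthants \cite{cover}. If $mN\le P/8$, then $d\le P/4$, and at most $2^{P/8}\cdot2^{0.82P}<2^P$ patterns occur. Hence $mN>P/8$.
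\end{proof}

The two models use the same energy when $m=nM$ and the widths agree, as observed in \cite{wang}. At equal accuracy, however, the SCNN needs more by a factor of order $\epsilon^{-2/s}\log(1/(\epsilon\delta))$ when $n\ge2$. The least numbers of input bits differ too, since $O(\epsilon^{-1/s})$ suffice for a BNN. Regrouping the bits of a BNN does produce streams, but they are not independent and identically distributed, so the result is not an SCNN in the sense of Definition~\ref{def:sc}.

\subsection{Hardware Design Implications}
First, a wide SCNN need not be slow. For Lipschitz targets, the whole network needs the same order of stream length as reading a single input to accuracy $\epsilon$. This is achieved by fitting the expected responses of the stochastic neurons and spreading the output weight evenly among them.

Second, the extra energy comes from randomness, and not from serial processing. The BNN of Theorem~\ref{thm:bnn} can be fed through $n$ input lines in $2K+4$ clock cycles. It therefore keeps the low I/O count that \cite{wang} identifies as the main advantage of SCNNs.

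These are worst-case statements for fixed $n$, and we have not tracked how the SCNN constants grow with $n$. The lower bound on energy does not cover correlated or deterministic streams, biases outside $[-\frac12,\frac12]$, or deeper networks. The energy measure also ignores memory and tolerance to faults.

\section{Conclusion}
We have sharpened the universal approximation theorem for SCNNs into matching upper and lower bounds on bit length and energy, in both the accuracy and the confidence. We have also determined the energy complexity of BNNs with at least two inputs, which is smaller by a polynomial factor. The corresponding questions for smoothness $s>1$ and for several hidden layers are not settled here.

\begin{thebibliography}{99}
\bibitem{wang} Y.~Wang, Z.~Zhan, J.~Li, J.~Tang, B.~Yuan, L.~Zhao, W.~Wen, S.~Wang, X.~Lin. On the universal approximation property and equivalence of stochastic computing-based neural networks and binary neural networks. arXiv:1803.05391, 2018.
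\bibitem{bc} M.~Courbariaux, Y.~Bengio, J.-P.~David. BinaryConnect: Training deep neural networks with binary weights during propagations. NIPS, 2015.
\bibitem{gaines} B.~R.~Gaines. Stochastic computing. AFIPS Spring Joint Computer Conference, 1967.
\bibitem{jenson} D.~Jenson, M.~Riedel. A deterministic approach to stochastic computation. ICCAD, 2016.
\bibitem{yao} J.-H.~Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.
\bibitem{yayla} M.~Yayla, M.~G\"unzel, B.~Ramosaj, J.-J.~Chen. Universal approximation theorems of fully connected binarized neural networks. arXiv:2102.02631, 2021.
\bibitem{ding} Y.~Ding, J.~Liu, J.~Xiong, Y.~Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. ICLR, 2019.
\bibitem{gl} C.~S.~G\"unt\"urk, W.~Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
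\bibitem{cheng} Z.~Cheng, L.-L.~Wang, Z.~Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{lupanov} O.~B.~Lupanov. On the synthesis of threshold circuits. Problemy Kibernetiki 26, 1973.
\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems 2, 1989.
\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 1993.
\bibitem{petrushev} P.~P.~Petrushev. Approximation by ridge functions and neural networks. SIAM J. Math. Anal. 30, 1998.
\bibitem{msx} T.~Mao, J.~W.~Siegel, J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
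\bibitem{matousek} J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. Acta Math. 177, 1996.
\bibitem{siegel} J.~W.~Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
\bibitem{ingster} Yu.~I.~Ingster, I.~A.~Suslina. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, 2003.
\bibitem{lm} S.~Lovett, R.~Meka. Constructive discrepancy minimization by walking on the edges. FOCS, 2012; arXiv:1203.5747.
\bibitem{pitman} J.~Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. J. Combin. Theory Ser. A 77, 1997.
\bibitem{gk} S.~W.~Graham, G.~Kolesnik. Van der Corput's Method of Exponential Sums. Cambridge University Press, 1991.
\bibitem{tsybakov} A.~B.~Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
\bibitem{lt} M.~Ledoux, M.~Talagrand. Probability in Banach Spaces. Springer, 1991.
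\bibitem{cover} T.~M.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers 14, 1965.
\end{thebibliography}
\end{document}
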